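# The Critical Dimension of Projection Robust Unbalanced Optimal Transport Between Noisy Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection robust unbalanced optimal transport (PRUOT) compares two distributions on $\mathbb R^d$ through their most discriminating $k$-dimensional projection. We determine how large $k$ must be before no other rotation-invariant, outlier-robust method can see more. Suppose that $n$ points are drawn from each distribution, and that each point is an arbitrary bounded signal plus white Gaussian noise, with signal-to-noise ratio at most $\rho$. The critical dimension is
$$k_*=\min\{d,\ n,\ n\rho+\rho\sqrt{nd}\}.$$
Up to any fixed additive error, every such method is dominated by PRUOT in dimension $O(1+k_*)$. Here the marginal penalty is tuned, and the norm of the discarded component is kept as one extra coordinate. No low-dimensional structure is assumed. The order $k_*$ cannot be reduced when $\rho d\ge C\log d$ and $k_*\ge C$. The proof is an interpolation on the rotation group that exchanges many noisy samples for a few noiseless directions.

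## 1 Introduction

Optimal transport (OT) has two weaknesses as a tool for comparing samples: it is sensitive to outliers, and its sample complexity can be exponential in the dimension. Unbalanced OT (UOT) addresses the first by penalizing the marginals instead of constraining them (Liero et al., 2018). Projection robust OT addresses the second by transporting only a $k$-dimensional projection (Paty and Cuturi, 2019; Niles-Weed and Rigollet, 2022). Anonymous (n.d.) combined the two into PRUOT, and reported that it needs few samples and tolerates white noise.

The statistical theory of projected distances shows that they can be estimated (Lin et al., 2021; Nietert et al., 2022; Bonet et al., 2023; Boedihardjo, 2024). It does not say what is lost by using them. The usual justification is the spiked transport model, which assumes that the two distributions differ only along a small subspace. Without that assumption, another method might detect from the same data a difference that every small projection misses.

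We show that the sample size and the noise level decide when this can happen. Our contributions are the following.

- For bounded signals in white noise, we prove that every rotation-invariant, outlier-robust test or distance is dominated by a projection of dimension $O(1+k_*)$ together with the residual norm. For $n\ge d$, one dimension suffices for every $1/\rho$ samples, up to a constant factor.
- The resulting bound is controlled by PRUOT between the clean signals, with KL penalty equal to four times the noise variance.
- We construct matching examples in every regime of $k_*$, provided that $\rho d\ge C\log d$ and $k_*\ge C$.

The closest earlier results treat particular families of distributions. Ng (2004) and Li et al. (2021) used rotation invariance to prove $\Omega(d)$ and $\Omega(d^2)$ sample lower bounds for specific classification tasks. The term $n$ in $k_*$ comes from the observation, used there, that an invariant method sees only inner products. Diakonikolas and Kane (2021) and Canonne et al. (2023) studied robust testing of a Gaussian covariance and a Gaussian mean. Their bounds can be sharper on those families, whereas ours applies to every pair of bounded signal laws.

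Our proof borrows stochastic localization from Eldan (2013). It is also related to comparisons between noisy and erasure channels (Samorodnitsky, 2016; Polyanskiy and Wu, 2017). The examples use soft covering (Wyner, 1975; Cuff, 2016).

Section 2 reviews PRUOT and two standard tools. Section 3 describes the model. Section 4 states the domination theorem, and Section 5 its tightness. Section 6 concludes, and Section 7 contains the proofs.

## 2 Projection Robust Unbalanced Optimal Transport

### 2.1 PRUOT

For probability measures $a,b$ and $\tau>0$, let
$$\mathrm{UOT}_\tau(a,b)=\inf_{\pi\ge0}\int|x-y|^2d\pi+\tau\mathbf{KL}(\pi_1\|a)+\tau\mathbf{KL}(\pi_2\|b),$$
where $\pi_1,\pi_2$ are the marginals of $\pi$ and $\mathbf{KL}(sa\|a)=\int(s\log s-s+1)\,da$. For $U$ in the Stiefel manifold $\mathrm{St}(d,k)$, put
$$p_U(x)=\big(U^Tx,\ |x-UU^Tx|\big)\in\mathbb R^{k+1}.$$
We use three quantities:
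$$\mathcal P_{k,\tau}(\mu,\nu)=\sup_U\mathrm{UOT}_\tau(U^T_\#\mu,U^T_\#\nu),\qquad \mathcal P^+_{k,\tau}(\mu,\nu)=\sup_U\mathrm{UOT}_\tau(p_{U\#}\mu,p_{U\#}\nu),$$
$$T_k(\mu,\nu)=\sup_U\mathrm{TV}(p_{U\#}\mu,p_{U\#}\nu).$$
The first is PRUOT. The second also records the residual norm, which any invariant method can use. The third is equivalent to the second with a tuned penalty (Lemma 4.1). For $k>d$ we use the values at $k=d$. Note that $T_k$ is nondecreasing in $k$ and $T_d=\mathrm{TV}$.

### 2.2 Basics of Curvature and Filtering

We write $\langle A,B\rangle=\mathrm{tr}(A^TB)$, and $\|\cdot\|$ for the operator norm.

**Proposition 2.1** (Bakry and Émery, 1985; Anderson et al., 2010, Appendix F) *With the Frobenius metric, $SO(m)$ has Ricci curvature $(m-2)/4$. If a smooth $f$ has Riemannian Hessian at most $(m-2)/4-\kappa$ with $\kappa>0$, then the probability measure proportional to $e^f$ satisfies $\mathrm{Var}(g)\le\kappa^{-1}\mathbb E\|\mathrm{grad}\,g\|_F^2$ for smooth $g$.*

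**Proposition 2.2** (Fujisaki et al., 1972) *Let $\ell$ be a bounded random variable, $\Theta$ a bounded random matrix and $\mathcal F_0$ a $\sigma$-field, jointly independent of a matrix Brownian motion $B$. Let $W_t=t\Theta+B_t$ and $\mathcal F_t=\mathcal F_0\vee\sigma(W_u:u\le t)$. Then $a_t=\mathbb E[\ell|\mathcal F_t]$ is a continuous martingale with*
$$d\langle a\rangle_t=\big\|\mathbb E[(\ell-a_t)\Theta\,|\,\mathcal F_t]\big\|_F^2\,dt.$$

## 3 Robust Comparison of Noisy Distributions

Let $\mu_0,\nu_0$ be arbitrary probability measures on $\{x\in\mathbb R^d:|x|^2\le\rho\sigma^2d\}$. The observed distributions are
$$\mu=\mu_0*\mathcal N(0,\sigma^2I),\qquad\nu=\nu_0*\mathcal N(0,\sigma^2I).\tag{1}$$
By convention, $\rho=\infty$ means that $\mu,\nu$ are arbitrary probability measures, with or without noise.

For $R\in SO(d)$, let $Q_{0,R}$ be the law of $(RX_1,\dots,RX_{2n})$ with independent $X_i\sim\mu$. Define $Q_{1,R}$ in the same way, with the last $n$ points drawn from $\nu$. Let $Q_0,Q_1$ be their averages over a Haar-distributed $R$.

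**Definition 3.1** *A test is $\epsilon$-robust if there are measurable sets $A_0,A_1$ with the following properties for $i=0,1$. First, $Q_{i,R}(A_i)\ge2/3$ for every $R$. Second, the test outputs $i$ on every dataset obtained from one in $A_i$ by replacing at most $\epsilon n$ points.*

The outliers may therefore depend on the sample. The test may know $\mu$ and $\nu$ and use unlimited computation, but it must work in every orientation. For a rotation-invariant test, success in one orientation implies success in all.

### 3.1 Quantities

Table 1: Quantities used in the statements and proofs.

| Symbol | Value |
|---|---|
| $P$ | $\rho d$, the signal energy in units of $\sigma^2$ |
| $K$ | $2n\rho$ |
| $k_*$ | $\min\{d,\ n,\ n\rho+\rho\sqrt{nd}\}$ |
| $c_0$ | $2^{-16}$ |

## 4 Projections Dominate Invariant Robust Methods

### 4.1 Main Theorem

**Theorem 4.1** *There is an absolute constant $C$ such that the following holds. Let $\mu,\nu$ satisfy* (1)*, let $\eta\in(0,1)$, and let $k\ge C\eta^{-2}(1+k_*)$. Then there is a coupling $(Y,Y')$ of $Q_0$ and $Q_1$ whose first $n$ points agree, and*
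$$\frac1n\,\mathbb E\,\#\{i:Y_i\ne Y_i'\}\le T_k(\mu,\nu)+\eta.$$

Thus, if $T_k$ is small, one global rotation and a few replacements turn a dataset from $(\mu,\nu)$ into a dataset from $(\mu,\mu)$. The next lemma expresses the bound through PRUOT. It is a version of the regularization inequality of Luise and Savaré (2021).

**Lemma 4.1** *For all probability measures $\mu,\nu$,*
$$T_k(\mu,\nu)^2\le\sup_{\tau>0}\mathcal P^+_{k,\tau}(\mu,\nu)/\tau\le2T_k(\mu,\nu).\tag{2}$$
*Under* (1)*, with $\tau=4\sigma^2>0$ and $k<d$,*
$$T_k(\mu,\nu)\le\min\left\{\sqrt{\mathcal P^+_{k,\tau}(\mu_0,\nu_0)/\tau},\ \ \sqrt{\mathcal P_{k,\tau}(\mu_0,\nu_0)/\tau}+\frac{P}{\sqrt{d-k}}\right\}.\tag{3}$$

In particular, the residual coordinate can be dropped when $P=o(\sqrt d)$ and $k\le d/2$.

### 4.2 Tests and Distances

**Corollary 4.1** *Assume the hypotheses of Theorem 4.1.*

*(i) If an $\epsilon$-robust test exists, then $2\epsilon\le T_k(\mu,\nu)+\eta+3/\sqrt n$.*

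*(ii) Let $D$ be a measurable pseudometric on probability measures that is invariant under simultaneous rotations. Suppose that $D\le\omega(\mathrm{TV})$ for a concave nondecreasing $\omega$. If the empirical measures satisfy $\mathbb ED(\mu_n,\mu)\le\delta$ and $\mathbb ED(\nu_n,\nu)\le\delta$, then*
$$D(\mu,\nu)\le\omega\big(T_k(\mu,\nu)+\eta\big)+4\delta.$$

Part (ii) covers every integral probability metric over a uniformly bounded, rotation-invariant function class. Examples are kernel distances with bounded radial kernels, and neural network distances with bounded outputs and rotation-invariant weight constraints.

## 5 Tightness

### 5.1 The dimension cannot be reduced

**Theorem 5.1** *For each $\eta\in(0,1)$ there are $c_\eta,C_\eta>0$ such that the following holds. If $C_\eta\log d\le P<\infty$ and $k_*\ge C_\eta$, then some pair $\mu,\nu$ satisfying* (1) *admits a $\frac1{10}$-robust test with $n$ samples from each distribution, although*
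$$T_k(\mu,\nu)\le\eta\quad\text{for all }k\le c_\eta k_*.$$

By (2), this pair has $\mathcal P^+_{k,\tau}(\mu,\nu)\le2\eta\tau$ for every $\tau$. For small $\eta$, it violates the conclusion of Corollary 4.1(i) at $k\le c_\eta k_*$, and hence that of Theorem 4.1.

### 5.2 Projection tests attain the bound

The converse to Corollary 4.1(i) is a standard covering argument.

**Proposition 5.1** *Assume* (1) *with $P<\infty$. Let $k\ge1$ and $T_k(\mu,\nu)\ge2\epsilon+\eta$. Then a test that maximizes over $k$-dimensional projections is $\epsilon$-robust once $n\ge C\eta^{-2}kd\log(2+P/\eta)$, where $C$ is absolute.*

Consequently, suppose that any $\epsilon$-robust test works with $n\ge\max\{d,9/\eta^2\}$ samples, where $\eta<\epsilon/2$. Then a projection test of dimension $O_\eta(1+n\rho)$ is $(\epsilon-2\eta)$-robust with $O_\eta(n(1+P)\log(2+P))$ samples.

## 6 Conclusion

For bounded signals in white noise, projecting to dimension $O(1+k_*)$ and keeping the residual norm retains, up to a fixed error, everything that an invariant robust comparison can detect. This order is optimal in the worst case under the conditions of Theorem 5.1. The result justifies PRUOT without a spiked model and identifies its limits. It is statistical, and makes no claim about the cost of finding the best projection.

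## References

G. Anderson, A. Guionnet, and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

Anonymous. Projection robust optimal transport between unbalanced distributions. Manuscript, n.d.

D. Bakry and M. Émery. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.

M. Boedihardjo. Sharp bounds for max-sliced Wasserstein distances. arXiv:2403.00666, 2024.

C. Bonet, K. Nadjahi, T. Séjourné, K. Fatras, and N. Courty. Slicing unbalanced optimal transport. arXiv:2306.07176, 2023.

C. Canonne, S. Hopkins, J. Li, A. Liu, and S. Narayanan. The full landscape of robust mean testing. *FOCS*, 2023.

P. Cuff. Soft covering with high probability. *ISIT*, 2016.

I. Diakonikolas and D. Kane. The sample complexity of robust covariance testing. *COLT*, 2021.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.

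M. Fujisaki, G. Kallianpur, and H. Kunita. Stochastic differential equations for the non linear filtering problem. *Osaka J. Math.*, 1972.

Z. Li, Y. Zhang, and S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? *ICLR*, 2021.

M. Liero, A. Mielke, and G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Invent. Math.*, 2018.

T. Lin, Z. Zheng, E. Chen, M. Cuturi, and M. Jordan. On projection robust optimal transport: Sample complexity and model misspecification. *AISTATS*, 2021.

G. Luise and G. Savaré. Contraction and regularizing properties of heat flows in metric measure spaces. *Discrete Contin. Dyn. Syst. S*, 2021.

A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.

S. Nietert, R. Sadhu, Z. Goldfeld, and K. Kato. Statistical, robustness, and computational guarantees for sliced Wasserstein distances. *NeurIPS*, 2022.

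J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 2022.

F.-P. Paty and M. Cuturi. Subspace robust Wasserstein distances. *ICML*, 2019.

Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.

R. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.*, 1970.

A. Samorodnitsky. On the entropy of a noisy function. *IEEE Trans. Inf. Theory*, 2016.

A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

## 7 MISSING PROOFS

We scale so that $\sigma=1$, except in the proof of Lemma 4.1. The letter $Z$ denotes a standard Gaussian vector or matrix. We use the volume bound that $\mathrm{St}(d,k)$ has an $r$-net in operator norm of size at most $(1+2/r)^{dk}$.

### 7.1 Exchanging noisy samples for noiseless directions

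Consider the following classification problem. Let $\ell$ be a uniform sign. Draw $x\sim\mu_0$ if $\ell=1$ and $x\sim\nu_0$ otherwise. With independent Haar $R$ and noise $Z$, set
$$X=x+Z,\qquad Y=RX.$$
For any observation, $\mathbb E|\mathbb E[\ell\mid\text{observation}]|$ equals the total variation distance between its two conditional laws.

Let $\Pi_E$ be the orthogonal projector onto a subspace $E$ with $\dim E\le d-2$. Given $R\Pi_E$ and $X$, the component of $Y$ orthogonal to $RE$ is uniform on a sphere of radius $|X-\Pi_EX|$. Observing $(Y,R\Pi_E)$ is therefore equivalent to observing $(\Pi_EX,|X-\Pi_EX|)$ and independent randomness. Hence
$$\mathbb E\big|\mathbb E[\ell\mid Y,R\Pi_E]\big|\le T_{\dim E}(\mu,\nu).\tag{4}$$
This holds for arbitrary laws $\mu,\nu$ of $X$.

For a fixed positive semidefinite matrix $\Omega$, define
$$W_t=tR\Omega^{1/2}+B_t,\qquad\mathcal F_t=\sigma(Y,R\Pi_E,W_u:u\le t),\qquad a_t=\mathbb E[\ell|\mathcal F_t].$$
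Fix $h\in(0,1/6]$ and let $\psi(a)=\sqrt{a^2+h^2}+ha^2$. On $[-1,1]$,
$$|a|\le\psi(a)\le|a|+2h,\qquad2h\le\psi''(a)\le2/h.\tag{5}$$
Set $V(t,E)=\mathbb E\psi(a_t)$. The next lemma compares the gain from increasing $t$ with the gain from enlarging $E$.

**Lemma 7.1** *Suppose that $d\ge16$, $P\le c_0d$, $\|\Omega\|\le c_0d$ and $\dim E\le d/2$. Let $\beta\ge48^2(\mathrm{tr}\,\Omega+P\|\Omega\|)/d$, and let $s\sim\mathcal N(0,\Omega)$ be independent of everything else. Then $V(\cdot,E)$ is Lipschitz, and for almost every $t\in[0,1]$,*
$$\partial_tV(t,E)\le\frac{3\beta}{h^2}\Big(\mathbb E_sV(t,E+\mathrm{span}(s))-V(t,E)\Big)+\frac2he^{-d/2}\,\mathrm{tr}\,\Omega.$$

**Proof:** Let $\Gamma=\mathbb E[(\ell-a_t)R|\mathcal F_t]$, so that $\|\Gamma\|\le1$. Proposition 2.2, Itô's formula and (5) give the Lipschitz property and
$$\partial_tV(t,E)\le h^{-1}\,\mathbb E\,\mathrm{tr}(\Gamma\Omega\Gamma^T).\tag{6}$$
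Consider the $\mathcal F_t$-measurable event $G=\{\|W_t\|\le4\sqrt d,\ |Y|\le3\sqrt d\}$. It holds whenever $\|B_t\|\le3\sqrt d$ and $|Z|\le2\sqrt d$. Gaussian concentration gives $\mathbb P(G^c)\le2e^{-d/2}$. We work on $G$ in Steps 1–3.

*Step 1: the posterior given the signal.* The rotations with the observed value of $R\Pi_E$ form a coset of $SO(E^\perp)$. The norms $\|R\Omega^{1/2}\|_F$ and $|Rx|$ do not depend on $R$. So the law $\alpha_x$ of $R$ given $(\mathcal F_t,x)$ has density on this coset proportional to
$$\exp\langle R,F_x\rangle,\qquad F_x=W_t\Omega^{1/2}+Yx^T.$$
We use this formula to define $\alpha_x$ for every $|x|^2\le P$. For all such $x$, we have $\|F_x\|\le7\sqrt{c_0}\,d\le d/32$.

Along a geodesic $Re^{uA}$ with $\|A\|_F=1$, the second derivative of the exponent is $\langle RA^2,F_x\rangle\le\|F_x\|$. The Ricci curvature is at least $d/8-1/2\ge3d/32$. Proposition 2.1 therefore gives
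$$\mathrm{Var}_{\alpha_x}\langle R,N\rangle\le\frac{16}d\|N\|_F^2\quad\text{for every matrix }N.\tag{7}$$

*Step 2: averaging over the signal.* Let $M_x=\mathbb E_{\alpha_x}R$. Differentiating along $u\mapsto\alpha_{ux}$ and using (7), we obtain
$$\langle M_x-M_0,N\rangle=\int_0^1\mathrm{Cov}_{\alpha_{ux}}\big(\langle R,N\rangle,\langle R,Yx^T\rangle\big)du\le\frac{16}d\|N\|_F|Y||x|.$$
Thus $\|M_x-M_0\|_F^2\le48^2P/d$. The matrix $M_0$ is $\mathcal F_t$-measurable, so the law of total variance gives, for fixed $s$,
$$\|\mathrm{Cov}(Rs|\mathcal F_t)\|\le b(s):=\frac{16}d|s|^2+\mathbb E\big[|(M_x-M_0)s|^2\,\big|\,\mathcal F_t\big].$$
Since $\mathbb E_s|Ns|^2\le\|\Omega\|\|N\|_F^2$ for every $N$, we have $\mathbb E_sb(s)\le\beta$.

*Step 3: revealing one direction.* For fixed $s$, let $a^s=\mathbb E[\ell|\mathcal F_t,Rs]$ and $g(s)=\mathrm{Var}(a^s|\mathcal F_t)$. For each unit vector $w$,
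$$\langle w,\Gamma s\rangle=\mathrm{Cov}\big(a^s,\langle w,Rs\rangle\,\big|\,\mathcal F_t\big)\le\sqrt{g(s)b(s)}.$$
Therefore $(\mathbb E_s|\Gamma s|)^2\le\beta\,\mathbb E_sg(s)$. The Gaussian vector $\Gamma s$ satisfies $\mathbb E_s|\Gamma s|^4\le3(\mathbb E_s|\Gamma s|^2)^2$. By Hölder's inequality, $\mathbb E_s|\Gamma s|^2\le3(\mathbb E_s|\Gamma s|)^2$. Hence
$$\mathrm{tr}(\Gamma\Omega\Gamma^T)\le3\beta\,\mathbb E_sg(s)\quad\text{on }G.\tag{8}$$

Finally, $\mathbb E[a^s|\mathcal F_t]=a_t$ and (5) give
$$V(t,E+\mathrm{span}(s))-V(t,E)\ge h\,\mathbb Eg(s).$$
On $G^c$ we use $\mathrm{tr}(\Gamma\Omega\Gamma^T)\le\mathrm{tr}\,\Omega$. Combining these facts with (6) and (8) proves the lemma. ■

**Lemma 7.2** *There is an absolute constant $C$ such that the following holds. Suppose that $\eta\in(0,1)$, $P\le c_0d$, $\mathrm{tr}\,\Omega\le Kd$ and $C\eta^{-2}(1+K+\sqrt{KP})\le k<d$. Then*
$$\mathbb E\big|\mathbb E[\ell\mid Y,W_1]\big|\le T_k(\mu,\nu)+\eta.$$

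**Proof:** Put $h=\eta/6$ and $j=\lceil K/c_0+\sqrt{KP}\rceil$. Let $E_0$ be spanned by the top $j$ eigenvectors of $\Omega$. Revealing $R\Pi_{E_0}$ can only increase the left side. Once it is revealed, $W_1\Pi_{E_0}$ carries no further information. So we may replace $\Omega$ by $\Omega(I-\Pi_{E_0})$, and it suffices to bound $V(1,E_0)$.

After this replacement, $\|\Omega\|\le Kd/(j+1)\le c_0d$. Lemma 7.1 thus applies with $\beta=48^2(K+\sqrt{KP})$. Set
$$\Lambda=3\beta/h^2,\qquad J=\lceil2e\Lambda+\log_2(1/h)\rceil.$$
For $C$ large enough, $j+J\le k/2<d/2$ and $d\ge16$. Also $\mathrm{tr}\,\Omega\le d^2$ and $d\ge C\eta^{-2}$, so the last term in Lemma 7.1 is at most $h$.

Let $E_i=E_0+\mathrm{span}(s_1,\dots,s_i)$, with independent $s_i\sim\mathcal N(0,\Omega)$, and let $v_i(t)=\mathbb EV(t,E_i)\in[0,2]$. Then
$$v_i'\le\Lambda(v_{i+1}-v_i)+h\qquad(0\le i<J).$$
Introduce the Poisson weights $w_i(t)=e^{-\Lambda(1-t)}(\Lambda(1-t))^i/i!$. They satisfy $w_i'=\Lambda(w_i-w_{i-1})$, with $w_{-1}=0$. For $f=\sum_{i<J}w_iv_i$, the sum telescopes:
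$$f'\le\Lambda\sum_{i<J}(w_iv_{i+1}-w_{i-1}v_i)+h=\Lambda w_{J-1}v_J+h.$$
Moreover,
$$\int_0^1\Lambda w_{J-1}\,dt\le\Lambda^J/J!\le(e\Lambda/J)^J\le h.$$
By (4) and (5), $f(0)\le T_k+2h$. Therefore $V(1,E_0)=f(1)\le T_k+5h$. ■

### 7.2 Proofs for Section 4

**Proof of Theorem 4.1:** For $0\le i\le n$, define $Q^{(i)}$ like $Q_0$, but with points $n+1,\dots,n+i$ drawn from $\nu$. The laws $Q^{(i-1)}$ and $Q^{(i)}$ have the same marginal off coordinate $n+i$. Couple them by keeping the other coordinates equal and maximally coupling the conditional laws of that coordinate. The disagreement probability is $\mathrm{TV}(Q^{(i-1)},Q^{(i)})$. After gluing these couplings, it remains to prove
$$\mathrm{TV}(Q^{(i-1)},Q^{(i)})\le T_k+\eta.\tag{9}$$
The left side equals $\mathbb E|\mathbb E[\ell\mid Y,(Y_j)_j]|$. Here $Y$ is point $n+i$, the sign $\ell$ indicates its distribution, and $(Y_j)_j$ are the other $2n-1$ points.

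If $k\ge d$, then (9) follows from data processing.

If $2n\le k<d$, reveal the unrotated points $X_j=R^{-1}Y_j$, which are independent of $(R,\ell,X)$. Given them, the $Y_j$ are equivalent to $R\Pi_E$ with $E=\mathrm{span}(X_j)$. Since $\dim E\le2n-1\le d-2$, (4) gives (9).

Otherwise $k<\min\{d,2n\}$. For large $C$, this forces $k_*=n\rho+\rho\sqrt{nd}$ and $\rho\le2/C\le c_0$. Reveal the unrotated signals $x_j$ of the other points, and put $\Omega=\sum_jx_jx_j^T$. Then $\mathrm{tr}\,\Omega\le2nP=Kd$. Given these signals, the likelihood of the $Y_j$ depends on $R$ only through $\exp\langle R,\sum_jY_jx_j^T\rangle$. Given $R$, the sufficient statistic $\sum_jY_jx_j^T$ has the same law as $W_1\Omega^{1/2}$. Since $K+\sqrt{KP}\le2k_*$, Lemma 7.2 applies conditionally on the signals and yields (9). ■

**Proof of Lemma 4.1:** Write a plan between $a$ and $b$ as $s\bar\pi$, with $\bar\pi$ a probability measure. Let $A$ be the UOT objective at $\bar\pi$. The objective at $s\bar\pi$ is $sA+2\tau(s\log s-s+1)$, whose minimum over $s$ is $2\tau(1-e^{-A/(2\tau)})$.

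Let $\tau=4\sigma^2$, and let $\tilde a,\tilde b$ be the convolutions of $a,b$ with $\mathcal N(0,\sigma^2I)$. Let $r$ be the law of $(x+y)/2+\sigma Z$ for $(x,y)\sim\bar\pi$. The chain rule and convexity give
$$\mathbf{KL}(r\|\tilde a)\le\mathbf{KL}(\bar\pi_1\|a)+\mathbb E|x-y|^2/(8\sigma^2),$$
and similarly for $\tilde b$. By Jensen's inequality,
$$-2\log\int\sqrt{\tilde a\tilde b}\le\mathbf{KL}(r\|\tilde a)+\mathbf{KL}(r\|\tilde b)\le A/\tau.$$
Optimizing over $\bar\pi$, we obtain
$$\mathrm{TV}(\tilde a,\tilde b)^2\le2\Big(1-\int\sqrt{\tilde a\tilde b}\Big)\le\mathrm{UOT}_\tau(a,b)/\tau.\tag{10}$$
Letting $\sigma\to0$ and using lower semicontinuity of TV proves the left side of (2). The diagonal plan with marginals $a\wedge b$ proves the right side.

A sample of $p_U(x+\sigma Z)$ can be generated from $p_U(x)+\sigma Z'$, where $Z'$ is standard Gaussian in $\mathbb R^{k+1}$. Square the last coordinate, add an independent $\sigma^2\chi^2_{d-k-1}$ variable, and take the square root. Together with (10), this gives the first bound in (3).

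For the second bound, take $\sigma=1$ and $m=d-k$. Given $x$, the residual norm is independent of $U^T(x+Z)$. It has the law of $|\sqrt\lambda\,u+Z|$ in $\mathbb R^m$, with $\lambda\le P$ and $u$ uniform on the unit sphere. The likelihood ratio of $\sqrt\lambda\,u+Z$ against $Z$ has second moment $\mathbb Ee^{\lambda\langle u,u'\rangle}\le e^{\lambda^2/(2m)}$, where $u'$ is an independent copy of $u$. By Pinsker's inequality, the residual norm is within $P/(2\sqrt m)$ in TV of a law that does not depend on $x$. Replace it by that law under both $\mu$ and $\nu$, and apply (10). ■

**Proof of Corollary 4.1:** (i) The Hamming distance between $A_0$ and $A_1$ exceeds $2\lfloor\epsilon n\rfloor$, since otherwise some dataset would be a corruption of a point in each. It is thus at least $2\epsilon n-1$.

Let $\Phi$ be the Hamming distance to $A_0$, divided by $n$. By the Efron–Stein inequality, its variance under each product measure $Q_{i,R}$ is at most $1/(2n)$. Since $Q_{i,R}(A_i)\ge2/3$, Chebyshev's inequality gives
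$$\mathbb E_{Q_{0,R}}\Phi\le n^{-1/2},\qquad\mathbb E_{Q_{1,R}}\Phi\ge2\epsilon-n^{-1}-n^{-1/2}.$$
Average over $R$ and apply Theorem 4.1.

(ii) Let $\Phi$ be the $D$-distance between the empirical measures of the two halves. Invariance and the triangle inequality give $\mathbb E_{Q_0}\Phi\le2\delta$ and $\mathbb E_{Q_1}\Phi\ge D(\mu,\nu)-2\delta$. Under the coupling of Theorem 4.1,
$$\Phi(Y')-\Phi(Y)\le\omega\big(\#\{i:Y_i\ne Y_i'\}/n\big).$$
Jensen's inequality finishes the proof. ■

### 7.3 Proofs for Section 5

Identify $\mathbb R^m$ with a coordinate subspace of $\mathbb R^d$. Fix a $\frac1{30}$-net $\mathcal S$ of $\mathrm{St}(d,m)$ with at most $61^{md}$ elements.

**Lemma 7.3** *Let $\eta\in(0,1)$, $2\le m\le d$ and $C_\eta\log d\le P\le2m$, with $C_\eta$ sufficiently large. Let $\nu_0$ be uniform on the sphere of radius $\sqrt P$ in $\mathbb R^m$. There is a finite subset $\mathcal C$ of this sphere whose uniform measure $\mu_0$ has the following properties. Write $q(y,S)=\max_{c\in\mathcal C}\langle y,Sc\rangle/P$.*

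*(a) $T_k(\mu,\nu)\le\eta$ for $k\le\eta m/16000$.*

*(b) If $x\sim\mu_0$ and $S,S'\in\mathrm{St}(d,m)$ satisfy $\|S-S'\|\le1/30$, then $\mathbb P(q(Sx+Z,S')<0.9)\le1/200$.*

*(c) Fix $S\in\mathrm{St}(d,m)$ and draw $n\ge2000md/P$ independent points $Sx+Z$ with $x\sim\nu_0$. With probability at least $0.9$, for every $S'\in\mathcal S$, fewer than $n/3$ of them satisfy $q(\cdot,S')\ge0.7$.*

**Proof:** Let $\mathcal C$ consist of $N=\lceil e^{P/1000}\rceil$ independent draws from $\nu_0$. Put $\delta=\eta/4$ and $k=\lfloor\delta m/4000\rfloor$.

(a) As in the proof of Lemma 4.1, $\mathrm{TV}(p_{U\#}\mu,p_{U\#}\nu)$ is at most
$$H(U)=\mathrm{TV}\big((p_{U\#}\mu_0)*\mathcal N(0,I),\ (p_{U\#}\nu_0)*\mathcal N(0,I)\big).$$
For $x\sim\nu_0$, let $y=p_U(x)-(0,\sqrt P)$. Then $|y|^2\le2|U^Tx|^2$ and $\mathbb E|y|^2\le2Pk/m$. So $\mathbb P(|y|^2>P/2000)\le\delta$.

The likelihood ratio of $\mathcal N(y,I)$ against $\mathcal N(0,I)$ has second moment $e^{|y|^2}$. Split both mixtures according to whether $|y|^2\le P/2000$, and bound the $L^1$ error of the bounded part by its $L^2$ error. This gives
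$$\mathbb EH(U)\le\delta+\tfrac12\sqrt{e^{P/2000}/N}\le2\delta.$$
Changing one codeword changes $H(U)$ by at most $1/N$. By McDiarmid's inequality, $\mathbb P(H(U)>3\delta)\le e^{-2N\delta^2}$.

On the sphere, $|p_U(x)-p_{U'}(x)|\le3\sqrt P\|U-U'\|$. Hence $H$ is $3\sqrt P$-Lipschitz. A net of radius $\delta/(3\sqrt P)$ has at most $(1+6\sqrt P/\delta)^{d^2}$ elements. Since $N\ge d^{C_\eta/1000}$ and $P\le2d$, a union bound produces a code with $\sup_UH(U)\le4\delta$. Fix such a code.

(b) We have $\langle Sx,S'x\rangle=P-|Sx-S'x|^2/2\ge0.99P$. The failure probability is therefore at most $e^{-0.09^2P/2}\le1/200$.

(c) For a fixed codeword $c$, the spherical and Gaussian tail bounds give
$$\mathbb P(\langle Sx,S'c\rangle\ge0.35P)\le e^{-0.06m},\qquad\mathbb P(\langle Z,S'c\rangle\ge0.35P)\le e^{-0.06P}.$$
So one point has $q\ge0.7$ with probability at most $2Ne^{-0.03P}\le e^{-P/50}$. At least $n/3$ points do so with probability at most $2^ne^{-Pn/150}\le e^{-Pn/200}\le e^{-10md}$. Take a union bound over $\mathcal S$. ■

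**Proof of Theorem 5.1:** Both tests below use only the second sample, which we write as $y_1,\dots,y_n$.

*Case 1: $n\ge2000d$.* Replace $P$ by $\min\{P,d\}$, which does not change $k_*$. Let $m=\min\{d,\lfloor nP/(2000d)\rfloor\}$. Then $m\ge P/2$, and $m$ is at least a constant multiple of $k_*$. Take the pair from Lemma 7.3, whose part (a) gives the bound on $T_k$.

Output $0$ exactly when some $S'\in\mathcal S$ has $q(y_i,S')\ge0.7$ for at least $n/2$ indices. Under $Q_{0,R}$, part (b) and Markov's inequality give at least $0.9n$ such indices with probability at least $0.9$. Under $Q_{1,R}$, part (c) gives fewer than $n/3$. Replacing $n/10$ points changes neither decision.

*Case 2: $n<2000d$.* Let
$$m=\big\lfloor c_1\min\{n,P\sqrt{n/d}\}\big\rfloor,\qquad\lambda=P/(9m),$$
where $c_1\le1/2000$ is a small absolute constant. Then $m\le d$ and $n\ge2000m$, and $m$ is at least a constant multiple of $k_*$.

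Apply Lemma 7.3 with ambient dimension $m$, energy $m$ and accuracy $\eta/2$. Call the resulting noisy laws $\mu',\nu'$, and use the corresponding $q$ and $\mathcal S$. Draw $\xi$ from $\mu'$ or $\nu'$, and reset it to zero if $|\xi|>3\sqrt m$. This happens with probability at most $e^{-m/2}$. Our signal is $x=\sqrt\lambda\,\xi\in\mathbb R^m\subset\mathbb R^d$, so $|x|^2\le P$.

The law of $p_U(x+Z)$ depends on $\xi$ only through $|\xi|$ and a projection of rank at most $k$. Hence, for $k\le\eta m/32000$,
$$T_k(\mu,\nu)\le T_k(\mu',\nu')+2e^{-m/2}\le\eta.$$

To build the test, let $\|\cdot\|_{(2m)}$ be the Euclidean norm of the $2m$ largest singular values. This norm does not increase on passing to a submatrix. The clean data matrix is $\mathbf Y=\sqrt\lambda\,\Xi S^T+Z$, where $\Xi$ has rows $\xi_i$ and $S=R|_{\mathbb R^m}$. With probability at least $0.99$, standard Gaussian matrix bounds give $\|ZZ^T-dI\|\le C\sqrt{nd}$ and $\|ZS\|\le C\sqrt n$. Since $\|\Xi\|_F\le3\sqrt{nm}$, on this event
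$$\|\mathbf Y\mathbf Y^T-dI-\lambda\Xi\Xi^T\|_{(2m)}\le C'\sqrt m\big(\sqrt{nd}+n\sqrt\lambda\big)\le\zeta\lambda n\sqrt m,\tag{11}$$
where $\zeta=10^{-4}$. The last inequality holds for small $c_1$, because $\lambda\ge\sqrt{d/n}/(9c_1)$ and $d/n>1/2000$.

Output $0$ exactly when there are a set $\mathcal I$ of at least $0.8n$ indices and vectors $\hat\xi_i\in\mathbb R^m$, $i\in\mathcal I$, such that $q(\hat\xi_i,I_m)\ge0.9$ and
$$\Big\|\big(\langle y_i,y_j\rangle-d\,\mathbf 1_{i=j}-\lambda\langle\hat\xi_i,\hat\xi_j\rangle\big)_{i,j\in\mathcal I}\Big\|_{(2m)}\le\zeta\lambda n\sqrt m.$$
Under $Q_{0,R}$, each $\xi_i$ has $q(\xi_i,I_m)<0.9$ with probability at most $1/100$. So with probability at least $0.89$, (11) holds and at least $0.9n$ of the $\xi_i$ have $q\ge0.9$. The uncorrupted ones form a valid choice.

Under $Q_{1,R}$, with probability at least $0.89$, both (11) and the conclusion of Lemma 7.3(c) for the $\xi_i$ hold. Resetting points to zero preserves that conclusion. Suppose that the test outputs $0$, and restrict to the at least $0.7n$ uncorrupted indices in $\mathcal I$.

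Let $A,\hat A$ be the Gram matrices of the $\xi_i$ and the $\hat\xi_i$ on these indices. Their difference has rank at most $2m$. So $\|A-\hat A\|_F\le2\zeta n\sqrt m$, and the nuclear norm satisfies $\|A-\hat A\|_1\le3\zeta nm$. The Procrustes formula and the inequality $\|A^{1/2}-\hat A^{1/2}\|_F^2\le\|A-\hat A\|_1$ (Powers and Størmer, 1970) give an orthogonal $O$ with
$$\sum_i|\xi_i-O\hat\xi_i|^2=\mathrm{tr}A+\mathrm{tr}\hat A-2\|A^{1/2}\hat A^{1/2}\|_1\le\|A^{1/2}-\hat A^{1/2}\|_F^2\le3\zeta nm.$$
All but $0.03n$ of these indices therefore have $|\xi_i-O\hat\xi_i|\le\sqrt m/10$, and so $q(\xi_i,O)\ge0.8$. Choose $S'\in\mathcal S$ within $1/30$ of $O$. Since $|\xi_i|\le3\sqrt m$, at least $0.67n$ indices have $q(\xi_i,S')\ge0.7$. This contradicts Lemma 7.3(c). ■

**Proof of Proposition 5.1:** We may assume $k\le d$. Choose $U_0$ and a Borel set $B$ such that the sets $A_U=p_U^{-1}(B)$ satisfy $\mu(A_{U_0})-\nu(A_{U_0})\ge2\epsilon+3\eta/4$. Take an $r$-net of $\mathrm{St}(d,k)$ with $r=\eta/(32(1+\sqrt P))$. Given $R$, put $U=RU_0$ and let $U'$ be a nearest net point.

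The matrix $U'U^T+(I-U'U'^T)(I-UU^T)$ is within $2r$ of $I$. It maps the span of $U$ isometrically onto that of $U'$, and maps complement to complement. Its polar factor $S$ therefore satisfies $SU=U'$ and $\|S-I\|\le4r$.

We have $A_{U'}=SRA_{U_0}$. Applying $S^{-1}$ moves each signal by at most $4r\sqrt P$, so it changes $R_\#\mu$ and $R_\#\nu$ by at most $\eta/16$ in TV. Hence
$$R_\#\mu(A_{U'})-R_\#\nu(A_{U'})\ge2\epsilon+\eta/2.$$

Let $\Phi$ be the maximum over the net of $n^{-1}\sum_{i\le n}(\mathbf 1_{A_{U'}}(Y_i)-\mathbf 1_{A_{U'}}(Y_{n+i}))$. For the stated $n$, Hoeffding's inequality and a union bound give $\Phi<\eta/4$ under $Q_{0,R}$ and $\Phi>2\epsilon+\eta/4$ under $Q_{1,R}$, each with probability at least $2/3$. Corruption changes $\Phi$ by at most $\epsilon$, so thresholding at $\epsilon+\eta/4$ gives the required test. ■
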